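# Minimax Rates of Variance Estimation for Second-Order Statistics of Weakly Dependent Inhomogeneous Spatial Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the variance of a weighted sum over pairs of events in a cube $B$, using one realization of an intensity reweighted stationary point process on a cube $W\supseteq B$ in $\mathbb R^d$. We assume an intensity bounded above and below, bounded and integrable weights, a mild condition on very long pairs, and integrable cumulant densities whose tails up to order four are bounded by a nonincreasing function $\psi$. Our estimator has mean squared error of order $\min(|B|,b_n^d)/|W|$, where $b_n$ balances $\psi(b)^2$ and $b^d/|W|$. For nonnegative weights bounded below near the diagonal, and for large enough cumulant bounds, this rate is minimax, even if the first three intensity functions are known. For the planar $K$-function, the rate $|W|^{-1/2}$ of Guan (2009) becomes $|W|^{-q/(q+1)}$ when $\psi(r)\propto r^{-q}$, and $\log|W|/|W|$ for Neyman–Scott processes with Gaussian dispersal. The upper bound persists when a smooth, identifiable parametric intensity is fitted. For $B=W$ it needs only second-order reweighted stationarity. In that case, under a growth condition on the cumulants, we also find the exact logarithmic cost of adapting to $q$.

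**Keywords:** Adaptive estimation; Intensity reweighted stationary processes; $K$-function; Minimax rate; Variance estimation

## 1. INTRODUCTION

Consider a simple point process $N$ on $\mathbb R^d$, recorded in $W=[0,n]^d$, with intensity $\lambda$ and $k$th-order intensity functions $\lambda_k$. Put
$$g_k(x_1,\dots,x_k)=\frac{\lambda_k(x_1,\dots,x_k)}{\lambda(x_1)\cdots\lambda(x_k)}.$$
Intensity reweighted stationarity of order $k$ means that $g_k$ is unchanged by a common shift of its arguments (Baddeley, Møller, and Waagepetersen 2000). Suppose that $\lambda=\lambda(\cdot;\beta_0)$ belongs to a parametric family, and let $\hat\beta$ estimate $\beta_0$. For an axis-parallel cube $B\subseteq W$ of side $l\ge1$ and a symmetric weight $f$, define
$$S_0(B;\beta)=\sum_{u,v\in N\cap B}^{\ne}\frac{f(u,v)}{\lambda(u;\beta)\lambda(v;\beta)},\qquad S(B)=\frac{S_0(B;\hat\beta)-ES_0(B;\beta_0)}{|B|^{1/2}}.\tag{1}$$
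We write $T(B)$ for $S(B)$ with $\beta_0$ in place of $\hat\beta$, and $V(B)=\operatorname{var}T(B)$. Examples include the empirical $K$-function and second-order residuals. Their variances involve $g_2$, $g_3$ and $g_4$, for which a reliable model is seldom available.

Guan (2009) estimated $V(B)$ without such a model, for $d=2$. His Theorem 1 gives consistency when $|B|/|W|\to0$. For $B=W$, he estimated the fourth-order part of the variance from subblocks $B'$, and his Theorem 2 bounds the mean squared error by
$$O\left(1/|B'|+|B'|/|W|\right).\tag{2}$$
This is at best $O(|W|^{-1/2})$. The first term comes from the boundary of the subblocks, so the bound does not improve when dependence decays quickly. Both theorems take the intensity as known.

We determine the optimal rate. Let $\psi(r)$ bound the mass that the cumulant densities of orders two to four put on configurations of diameter above $r$, and set
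$$b_n=\min\{b\in\{1,2,\dots\}:\psi(b)^2\le b^d/|W|\},\qquad R_n=\min(l,b_n).\tag{3}$$
Under the conditions of Section 2, one construction has mean squared error $O(R_n^d/|W|)$ for cubes $B$ of every size. It does so both for $V(B)$ and for the exact variance of $S(B)$, which includes the effect of $\hat\beta$. The weight need not be shift invariant or have bounded range, and the variance need not have a limit. When $B=W$, the functions $g_3$ and $g_4$ may be nonstationary. For nonnegative weights bounded below near the diagonal, and large enough cumulant bounds, we prove a matching lower bound for every $\psi$. For $B=W$ and polynomial $\psi$, we also find the best adaptive rate under a growth condition on the cumulants.

The closest work on rates concerns first-order statistics. Heinrich and Prokešová (2010) studied kernel estimators of the variance of stationary counts, and Coeurjolly and Guan (2014) treated first-order sums with a parametric intensity. Mastrilli (2025) proved the lower bound $|W|^{-2q/(2q+d)}$ for a $q$-Hölder structure factor of a stationary process and attained it for $q\le2$. For more general statistics, Biscio and Waagepetersen (2019) established consistency of subsampling under $\alpha$-mixing. Svane, Biscio, and Waagepetersen (2023) derived the Gaussian limit of the $K$-function with a fitted intensity. We know of no earlier minimax result for the variance of (1).

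Several of our tools are borrowed. Pooling over shifted copies of $B$ is due to Guan (2009). Flat lag windows are a classical way to reduce bias (Politis and Romano 1995), and Hounyo, Lin, and Song (2026) weight products of dyads by the distance between their endpoints. Like Mastrilli (2025), we obtain the lower bound from a weak random modulation with long range. His modulation changes $g_2$. Ours acts on the pairing mechanism of a Gauss–Poisson process and leaves $\lambda$, $g_2$ and $g_3$ unchanged.

Section 2 states the conditions. Sections 3 and 4 treat known and estimated $\beta$, and Section 5 treats optimality and adaptation. Applications and a discussion follow in Sections 6 and 7. All proofs are in the Appendix.

## 2. THEORETICAL BACKGROUND

We use $\|\cdot\|$ for the maximum norm, in which diameters are also measured, and $|\cdot|$ for Euclidean length or Lebesgue measure. We set $f=0$ outside $B\times B$. **Throughout, $g_2$ is shift invariant. If $B\ne W$, so are $g_3$ and $g_4$.**

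### 2.1 Weak Dependence

Define the reweighted cumulant densities $\gamma_k$ by
$$g_k(x_1,\dots,x_k)=\sum_\pi\prod_{I\in\pi}\gamma_{\#I}(x_i:i\in I),$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Thus $\gamma_1=1$ and $\gamma_2=g_2-1$. For constants $c\ge2$ and $c_k\ge1$, and a nonincreasing function $\psi:[1,\infty)\to[0,\infty)$, our conditions are
$$c^{-1}\le\lambda\le c,\qquad |f|\le c,\qquad \sup_u\int|f(u,v)|\,dv\le c,\tag{4}$$
$$\sup_{x_1}\int|\gamma_k|\,dx_2\cdots dx_k\le c_k,\tag{5}$$
$$\sup_{x_1}\int_{\operatorname{diam}\{x_1,\dots,x_k\}>r}|\gamma_k|\,dx_2\cdots dx_k\le\psi(r),\qquad r\ge1,\quad k=2,3,4,\tag{6}$$
$$\sup_u\int_{\|v-u\|>n/2}|f(u,v)\gamma_2(u,v)|\,dv\le c|W|^{-1/2}.\tag{7}$$

The requirements in (4) are those of Guan (2009). Condition (5) is Brillinger mixing, which he uses to justify his moment assumptions. Condition (7) is vacuous if $l\le n/2$ or if $f$ has range at most $n/2$. It also holds, with a larger $c$, whenever $\psi(r)=O(r^{-d/2})$. For adaptation only, we will assume
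$$c_k\le(ck)^{ck}\quad\text{for all }k.\tag{8}$$

### 2.2 Effect of Fitting the Intensity

Let $\Theta\subset\mathbb R^{d_0}$ be compact and convex and contain the ball of radius $1/c$ about $\beta_0$. We take $\hat\beta$ to be a measurable maximizer over $\Theta$ of the Poisson criterion (Schoenberg 2005)
$$\ell(\beta)=\frac1{|W|}\Big\{\sum_{x\in N\cap W}\log\lambda(x;\beta)-\int_W\lambda(x;\beta)\,dx\Big\}.$$
Whenever $\hat\beta$ is used, $\lambda(x;\beta)$ is assumed to have three continuous derivatives $\lambda^{(i)}$ in $\beta$, with
$$c^{-1}\le\lambda(x;\beta)\le c,\qquad|\lambda^{(i)}(x;\beta)|\le c,\quad i=1,2,3,\tag{9}$$
$$\frac1{|W|}\int_W\{\lambda(x;\beta)-\lambda(x;\beta')\}^2dx\ge c^{-1}|\beta-\beta'|^2\tag{10}$$
for all $x$ and all $\beta,\beta'\in\Theta$. A log-linear model qualifies if its covariates are bounded and their average outer product over $W$ is uniformly positive definite.

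Let $\eta=|B|/|W|$, $U=\nabla\ell(\beta_0)$ and $A=H^{-1}D$, where, at $\beta_0$,
$$H=\frac1{|W|}\int_W\frac{\lambda^{(1)}\lambda^{(1)T}}{\lambda}\,dx,\qquad D=\frac2{|B|}\iint f(u,v)\frac{\lambda^{(1)}(u)}{\lambda(u)}g_2(u,v)\,du\,dv.$$
Under the conditions of Theorem 2 below, the Appendix shows that
$$\operatorname{var}S(B)=V(B)-2A^T\Sigma_1+\eta A^T\Sigma_2A+O(|W|^{-1/2}),\tag{11}$$
where $\Sigma_1=\operatorname{cov}\{S_0(B;\beta_0),U\}$ and $\Sigma_2=|W|\operatorname{var}U$.

## 3. VARIANCE ESTIMATION WHEN β IS KNOWN

### 3.1 The Proposed Method

A *tuple* $p$ is either a single point or an ordered pair of distinct points. Let $X$ be the random measure that gives mass $\prod_{x\in p}\lambda(x)^{-1}$ to each tuple of events of $N$. Its mean $G$ is Lebesgue measure on single points and has density $g_2$ on pairs. With $Z=X-G$,
$$V(B)=\frac1{|B|}\iint f(p)f(p')\,E\{Z(dp)Z(dp')\}.\tag{12}$$
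We estimate $G$, discard the products in which $p$ and $p'$ are far apart, and average over the shifts of $B$ that fit in $W$.

Call a pair $(u,v)$ *short* if $\|v-u\|\le n/2$, and *long* otherwise. Let $\hat G$ be Lebesgue measure on single points. On pairs, define it by
$$\int\varphi\,d\hat G=\sum_{\substack{x,y\in N\cap W\\(x,y)\text{ short}}}^{\ne}\frac{\int\varphi(u,u+y-x)\,du}{\lambda(x)\lambda(y)\,|W\cap(W+x-y)|}+\iint_{\text{long}}\varphi(u,v)\,du\,dv.\tag{13}$$
Each observed short pair is spread over its translates, so no smoothing of $g_2$ is needed.

For a measure $\Phi$ on tuples, let $\Phi_s$ be its image under $p\mapsto p-s$, and put $\hat Z_s=X_s-\hat G$. Let $\nu$ be the uniform distribution on $\{s:B+s\subseteq W\}$. It is the unit mass at zero when $B=W$. For a bandwidth $b\in[1,l]$, define
$$\omega(p,p')=\mathbf 1\Big(\min_{x\in p,\,x'\in p'}\|x-x'\|\le b\Big),\qquad \rho_s(p,p')=\prod_{u\in p\cap p'}\frac{\lambda(u+s)}{\lambda(u)}.$$
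Our estimator is
$$\hat V_b=\frac1{|B|}\int\nu(ds)\iint f(p)f(p')\,\omega(p,p')\,\rho_s(p,p')\,\hat Z_s(dp)\,\hat Z_s(dp').\tag{14}$$
The factor $\rho_s$ corrects for the different intensities in $B$ and $B+s$, and it equals one when $B=W$. A product is kept as soon as any endpoint of $p$ is near any endpoint of $p'$. For this reason the range of $f$ does not enter the truncation bias.

### 3.2 Theoretical Justification

**Theorem 1.** *Assume (4), (6), (7), and (5) for $k\le8$. For all $1\le b\le l\le n$,*
$$E\{\hat V_b-V(B)\}^2\le C\Big\{\psi(b)^2\,\mathbf 1(b<l)+\frac{b^d}{|W|}\Big\},$$
*where $C$ depends only on $d,c,c_2,\dots,c_8$. In particular, $b=R_n$ gives mean squared error $O(R_n^d/|W|)$.*

For $d=2$ and subblocks of side $b$, the bound (2) reads $O(b^{-2}+b^2/|W|)$. Theorem 1 replaces $b^{-2}$ by $\psi(b)^2$. The choice $b=l$ gives $O(|B|/|W|)$ whatever $\psi$ is, which supplies a rate for small $B$ as well.

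## 4. VARIANCE ESTIMATION WHEN β IS ESTIMATED

### 4.1 The Proposed Method

The other terms of (11) can be estimated in the same way. Below, $p$ is a pair and $x,y$ are single points of $W$:
$$\hat\Sigma_1=\frac1{|W|}\iint f(p)\lambda^{(1)}(x)\,\omega(p,x)\,\hat Z_0(dp)\hat Z_0(dx),$$
$$\hat\Sigma_2=\frac1{|W|}\iint\lambda^{(1)}(x)\lambda^{(1)}(y)^T\omega(x,y)\,\hat Z_0(dx)\hat Z_0(dy).$$
Let $\hat D$ be $D$ with $\hat G$ in place of $g_2(u,v)\,du\,dv$. Now substitute $\hat\beta$ for $\beta_0$ everywhere, including in $X$, $\hat G$, $\rho_s$ and $H$. With $\hat A=H(\hat\beta)^{-1}\hat D(\hat\beta)$, set
$$\hat\sigma_b^2=\hat V_b(\hat\beta)-2\hat A^T\hat\Sigma_1(\hat\beta)+\eta\hat A^T\hat\Sigma_2(\hat\beta)\hat A.\tag{15}$$
A negative value of (14) or (15) can be replaced by zero without increasing the error.

### 4.2 Theoretical Justification

**Theorem 2.** *Assume (4), (6), (7), (9), (10), and (5) for all $k$. For all $1\le b\le l\le n$,*
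$$E\{\hat\sigma_b^2-\operatorname{var}S(B)\}^2\le C\Big\{\psi(b)^2\,\mathbf 1(b<l)+\frac{b^d}{|W|}\Big\},$$
*where $C$ depends only on $d$, $c$, $\Theta$ and finitely many of the $c_k$.*

The target here is the exact finite-sample variance of the statistic computed with $\hat\beta$. Fitting the intensity therefore costs nothing in the rate.

## 5. OPTIMAL RATES

### 5.1 The Minimax Rate

Fix $\lambda$ and $f$ satisfying (4). Let $\mathcal P(\psi)$ consist of the processes with intensity $\lambda$ whose functions $g_k$ are all shift invariant and which satisfy (6), (7), and (5) for every $k$. For lower bounds we require, for some fixed $t_0\in(0,1]$,
$$f\ge0,\qquad f(u,v)\ge t_0\ \text{ if }u,v\in B\text{ and }|u-v|\le t_0,\qquad c_k\ge k^{2k}\ \text{ for all }k.\tag{16}$$
The conditions on $f$ hold for the $K$-function. The last condition ensures that the class is rich enough, and it is compatible with (8).

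**Theorem 3.** *Assume (4) and (16). There is a constant $C$, not depending on $n$, $l$ or $\psi$, such that*
$$\frac{R_n^d}{C|W|}\le\inf_{\tilde V}\sup_{\mathcal P(\psi)}E\{\tilde V-V(B)\}^2\le\frac{CR_n^d}{|W|},$$
*where the infimum is over all estimators based on $N\cap W$. The lower bound already holds over two processes that have isotropic $g_k$ and share the same $\lambda$, $g_2$ and $g_3$. If (9) and (10) hold and $R_n$ exceeds a fixed constant, the same statements hold for the target $\operatorname{var}S(B)$.*

For $\psi(r)=ar^{-q}$ with $a,q>0$, the minimax risk is thus of order
$$\min\left\{|B|/|W|,\ |W|^{-2q/(2q+d)}\right\}.$$
It grows with $|B|$ until $|B|$ reaches the order $|W|^{d/(2q+d)}$, and then stays at the same order. For $d=2$ and $B=W$, the rate $|W|^{-1/2}$ is optimal when $q=1$, suboptimal when $q>1$, and unattainable when $q<1$.

### 5.2 A Data-Driven Bandwidth

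Let $B=W$. We choose $b$ by the method of Lepski (1990). Let $\mathcal B$ be the set of powers of two in $[e^{\sqrt{\log n}},\,ne^{-\sqrt{\log n}}]$, which is nonempty for large $n$. With $t_b=\kappa(b^d\log n/|W|)^{1/2}$, define
$$\hat b=\min\{b\in\mathcal B:|\hat\sigma_b^2-\hat\sigma_{b'}^2|\le t_{b'}\text{ for all }b'\in\mathcal B\text{ with }b'\ge b\}.$$

**Theorem 4.** *Let $B=W$ and $n\to\infty$. Assume (8) and the conditions of Theorem 2.*

*(a) There is a $\kappa_0$, depending only on $d$, $c$ and $\Theta$, with the following property. For each fixed $\kappa\ge\kappa_0$ and all $a,q>0$, uniformly over the processes that satisfy the conditions with $\psi(r)=ar^{-q}$,*
$$E\{\hat\sigma_{\hat b}^2-\operatorname{var}S(W)\}^2=O\Big\{\Big(\frac{\log|W|}{|W|}\Big)^{2q/(2q+d)}\Big\}.$$

*(b) Assume also (16), and fix $a,q>0$. Suppose that an estimator of $\operatorname{var}S(W)$ has maximal risk $O(|W|^{-\alpha})$ over some class $\mathcal P(\psi')$, where $\alpha>2q/(2q+d)$. Then, for large $n$, its maximal risk over $\mathcal P(ar^{-q})$ is at least a positive constant times $(\log|W|/|W|)^{2q/(2q+d)}$.*

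## 6. APPLICATIONS

### 6.1 The K-Function of a Cluster Process

Take $B=W$ and $f(u,v)=\mathbf 1(|u-v|\le t)$, with or without the edge correction $|W|/|W\cap(W+u-v)|$. For fixed $t$ and $n\ge2t$, the conditions on $f$ in (4) and (7) hold.

Consider an independently thinned Neyman–Scott process with Poisson cluster sizes, parent intensity $\varrho$ and dispersal density $h$. Then
$$\gamma_k(x_1,\dots,x_k)=\varrho^{1-k}\int\prod_{i=1}^kh(x_i-y)\,dy.$$
The integral in (5) equals $\varrho^{1-k}$, and (6) holds with $\psi(r)=C\int_{\|x\|>r/2}h(x)\,dx$.

Gaussian dispersal, which is the model simulated by Guan (2009), gives $b_n=O(\sqrt{\log n})$. In the plane, under (9) and (10), Theorem 2 with $b=R_n$ then yields mean squared error $O(\log|W|/|W|)$. Bounded dispersal yields $O(1/|W|)$.

### 6.2 Local Residuals

Second-order residuals on a subregion $B$ are standardized by an estimate of $V(B)$. When $l\le b_n$, one can take $b=l$ in (14), so that nothing is truncated and no bandwidth has to be tuned. The error is $O(|B|/|W|)$ by Theorem 1. Under (16), Theorem 3 shows that this order cannot be improved.

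## 7. DISCUSSION

The lower bound places the difficulty of the problem in $g_4$: a correct model for the intensity, the pair correlation function and $g_3$ would not change the minimax rate.

Our assumptions are stated in terms of cumulants. They are of the kind that Guan (2009) gives as sufficient for his higher-level conditions, but they do not follow from those conditions. His consistency theorem also allows convex sets, whereas we work with cubes. The constant $\kappa_0$ depends on the constants of the class, so a practical choice of $\kappa$ needs calibration. We have not studied numerical performance or sharp constants.

## APPENDIX: PROOFS

Put $\epsilon=b^d/|W|\le1$, and let $\|Y\|_m$ denote the $L^m$ norm. The constants $C$, $C_j$ and $K_m$ may change from line to line. They do not depend on $n$, $l$, $b$ or $\psi$, and $C$ does not depend on $j$ or $m$. Each $K_m$ involves finitely many $c_k$, and **under (8) it satisfies $K_m\le m^C$** for $m\ge2$.

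We write $Y=O_*(a)$ if $\|Y\|_m\le K_ma$ for all $m\ge2$. By Hölder's inequality, $O_*(a)O_*(a')=O_*(aa')$. Theorem 1 uses only the case $m=2$ of Sections A.1 and A.2, which involves cumulant densities of order at most eight.

### A.1 Linear and Quadratic Forms

Let $\Gamma_k$ be the $k$th cumulant measure of the restriction of $X$ to single points. By Campbell's theorem, $\Gamma_k$ is a sum over the ways in which its $k$ coordinates can coincide. If the distinct locations $y_1,\dots,y_i$ have multiplicities $k_1,\dots,k_i$, the corresponding term has density $\gamma_i(y_1,\dots,y_i)\prod_j\lambda(y_j)^{1-k_j}$.

Thus $\Gamma_1$ is Lebesgue measure. By (4), (5) and symmetry, for every coordinate $x_i$ and every $\varphi\ge0$,
$$\int\varphi(x_i)\,d|\Gamma_k|\le a_k\int\varphi(x)\,dx,\qquad a_k=(ck)^k\max(1,c_2,\dots,c_k).\tag{A.1}$$

We use the formula of Leonov and Shiryaev (1959). It states that a joint cumulant of products is the sum of products of cumulants of their factors, taken over the partitions of the factors that connect all the products. On pairs, $X$ is the off-diagonal square of its restriction to single points, and centering removes only first cumulants. Hence
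$$E\{Z(dp_1)\cdots Z(dp_i)\}=\sum_\pi\bigotimes_{I\in\pi}\Gamma_{\#I}.\tag{A.2}$$
Here $\pi$ runs over the partitions of the coordinates of $p_1,\dots,p_i$ in which no tuple is a union of blocks. We call these partitions *admissible*.

**Lemma A.1.** *Let $\mu$ be a finite measure on an index set. For each index $\tau$, let a set $J_\tau\subseteq W$, a vector $z_\tau\in\mathbb R^d$ and a function $0\le\phi_\tau\le C$ on tuples be given, all measurably in $\tau$. Assume that*

- *$\mu\{\tau:x\in J_\tau\}\le C\eta$ for every $x$;*
- *$\phi_\tau(p)=0$ unless all points of $p$ lie in $J_\tau$;*
- *on pairs, the integral of $\phi_\tau$ in either variable is at most $C$.*

*For measurable kernels with $|h_\tau|\le\phi_\tau$ and $|k_\tau(p,p')|\le\phi_\tau(p)\phi_\tau(p')\omega(p,p'+z_\tau)$, put*
$$L=\frac1{|B|}\int\mu(d\tau)\int h_\tau\,dZ,\qquad Q=\frac1{|B|}\int\mu(d\tau)\iint k_\tau\,dZ\,dZ.$$
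*Then $L=O_*(|W|^{-1/2})$, $|EQ|\le C$, and*
$$\|Q-EQ\|_m\le C(m\epsilon)^{1/2}+K_m\epsilon^{2/3}.\tag{A.3}$$

*Proof.* We first show that the cumulants satisfy
$$|\operatorname{cum}_j(Q)|\le C_j\epsilon^{j-1},\qquad|\operatorname{cum}_j(L)|\le C_j|W|^{1-j},\qquad j\ge1.\tag{A.4}$$
Take $j$ copies of $Q$, with indices $\tau_1,\dots,\tau_j$. By (A.2), $\operatorname{cum}_j(Q)$ is a sum of integrals over the admissible partitions that connect all $j$ copies. Fix one such partition and take absolute values.

In each copy, bound $\omega$ by a sum of at most four indicators $\mathbf 1(\|x-x'-z_\tau\|\le b)$, and select one of them. Form a graph whose vertices are the blocks. Each pair gives a *weight edge* between the blocks of its two coordinates. Each selected indicator gives a *distance edge* between the blocks of $x$ and $x'$. This graph is connected.

By admissibility, every component formed by the weight edges alone contains at least two of the $2j$ tuples. There are therefore at most $j$ such components. So the graph has a spanning tree with at most $j-1$ distance edges.

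Root this tree and list the blocks so that each comes after its parent. For each copy $i$, choose a coordinate $x^{(i)}$ of that copy in the first block that meets it, and insert $\tau_i$ into the list just after that block. In the integrand, keep the factors belonging to tree edges, the indicators $\mathbf 1(x^{(i)}\in J_{\tau_i})$, and the indicator that one coordinate of the root lies in $W$. Bound all other factors by constants.

Now integrate in the reverse order of the list. The parent end of a tree edge of copy $i$ meets that copy, so its child end is listed after $\tau_i$. This has three consequences.

- When a nonroot block $I$ is reached, the only remaining factor that involves it is the edge to its parent. By (A.1), it contributes at most $Ca_{\#I}$ for a weight edge and $Ca_{\#I}b^d$ for a distance edge.
- When $\tau_i$ is reached, the only remaining factor that involves it is its indicator. It contributes at most $C\eta$.
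- The root block $I$ contributes at most $a_{\#I}|W|$.

The term is therefore at most
$$C^j\Big(\prod_Ia_{\#I}\Big)|B|^{-j}\eta^j\,|W|\,b^{d(j-1)}=C^j\Big(\prod_Ia_{\#I}\Big)\epsilon^{j-1}.$$
For $L$, the same argument applies with no distance edges. There are at most $(4j)^{4j}$ partitions, so (A.4) follows. The constant $C_j$ involves only $c_k$ with $k\le4j$, and $C_j\le(Cj)^{Cj}$ under (8).

For even $m$, expand $E(Q-EQ)^m$ in cumulants. Group the partitions by the number $i$ of elements lying in blocks of size two. Since $\epsilon^{j-1}\le\epsilon^{2j/3}$ for $j\ge3$,
$$E(Q-EQ)^m\le\sum_{i=0}^m\binom mi(mC_2\epsilon)^{i/2}\Big(m\,\epsilon^{2/3}\max_{j\le m}C_j^{1/j}\Big)^{m-i}.$$
This gives (A.3) for even $m$, and other $m$ follow by monotonicity of the norms. The bound for $L$ follows from the same expansion, using $EL=0$ and $|W|^{1-j}\le|W|^{-j/2}$ for $j\ge2$. ∎

### A.2 The Effect of Estimating G

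Let $\nu'$ be the uniform distribution on $[-n,n]^d$. For a short pair $(x,y)$ in $W$, put
$$e(x,y)=\frac{2^d|W|}{|W\cap(W+x-y)|}\le4^d,$$
and set $e=0$ on all other tuples. On pairs in $B$, (13) says that $\hat G$ equals $\int(eX)_{s'}\,\nu'(ds')$ plus Lebesgue measure on long pairs. The first part has mean $G$ restricted to short pairs. Hence, on pairs in $B$ and on single points,
$$\hat Z_s=Z_s-\bar Z+\Delta,\qquad\bar Z=\int(eZ)_{s'}\,\nu'(ds'),\tag{A.5}$$
where $\Delta$ has density $\gamma_2$ on long pairs and vanishes elsewhere. Since $\min\{1,l/(n-l)\}\le2l/n$, we have, for every $x$,
$$\nu\{s:x\in B+s\}\le2^d\eta,\qquad\nu'\{s:x\in B+s\}\le\eta.\tag{A.6}$$

Put $\phi=|f|$ on pairs and $\phi=\mathbf 1_W$ on single points. Let $F$ be $\hat V_b$ or an entry of $\hat\Sigma_1$ or $\hat\Sigma_2$. Then $F=[\hat Z_s,\hat Z_s]$ for a bilinear form
$$[\Phi,\Psi]=\frac1{|B|}\int\nu_F(ds)\iint k_s(p,p')\,\Phi(dp)\Psi(dp'),\qquad|k_s(p,p')|\le C\phi(p)\phi(p')\omega(p,p').$$
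The arguments $\Phi$ and $\Psi$ may depend on $s$. For $\hat V_b$, we have $\nu_F=\nu$ and only pairs occur. In the other cases, $\nu_F$ is the mass $\eta$ at zero.

Call a measure *centered* if it has the form $(hZ)_s$ or $\int(ehZ)_{s'}\,\nu'(ds')$, where $h$ is deterministic and $|h|\le C$. Say that a deterministic measure $\Lambda$ has *size* $\alpha$ if
$$\int\phi(p)\,\mathbf 1(p\text{ meets }J)\,|\Lambda|(dp)\le C\alpha|J|\quad\text{for all Borel sets }J.$$
By (4) and (5), $G$ and Lebesgue measure have size one. By (7), $\Delta$ has size $|W|^{-1/2}$. We will use three facts.

**(i)** If both arguments are centered, $[\Phi,\Psi]$ is a form $Q$ of Lemma A.1, and so it is $O_*(1)$. Indeed, let $\tau$ collect the shifts involved. For $\hat V_b$, take $J_\tau$ to be the union of the two shifted copies of $B$, intersected with $W$, and use (A.6). Otherwise take $J_\tau=W$, which is allowed because $\mu$ has total mass $\eta$.

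**(ii)** If one argument is centered and the other has size $\alpha$, integrating out the latter leaves $\alpha b^d$ times a form $L$. So $[\Phi,\Psi]=O_*(\alpha b^d|W|^{-1/2})$.

**(iii)** If the arguments have sizes $\alpha$ and $\alpha'$, integrating out both gives $|[\Phi,\Psi]|\le C\alpha\alpha'b^d$.

**Lemma A.2.** *At $\beta_0$, we have $\|F-E[Z_s,Z_s]\|_m\le C(m\epsilon)^{1/2}+K_m\epsilon^{2/3}$.*

*Proof.* Expand $F$ by (A.5). The terms containing $\Delta$ are $O_*(\epsilon)$ by (ii) and (iii). The other four terms obey (A.3). It remains to show that each of these that contains $\bar Z$ has mean $O(\epsilon)$.

Say that $\bar Z$ is the second argument, with shift $s'$. Fix the shift of the first argument and call it $s$. The density of $\nu'$ is at most $1/|W|$. By (A.2), we must therefore bound
$$\frac1{|W|}\int ds'\int\phi(p-s)\,|f(p'-s')|\,\omega(p-s,p'-s')\,d\bigotimes_{I\in\pi}|\Gamma_{\#I}|\tag{A.7}$$
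for each admissible partition $\pi$ of the coordinates of $p$ and $p'$.

If neither coordinate of $p'$ is a singleton block, bound $|f|$ by $c$ and integrate $\omega$ over $s'$. This gives at most $Cb^d$.

Otherwise exactly one coordinate of $p'$ is a singleton, and it carries Lebesgue measure. Integrating over this coordinate and $s'$ gives $\int|f(p'')|\,\omega(p-s,p'')\,dp''\le Cb^d$.

In both cases, admissibility implies that every remaining block meets $p$. By (A.1) and (4), the remaining integral is at most $C|B|$ if $p$ is a pair, and at most $C|W|$ if $p$ is a single point. The second case occurs only when $\nu_F$ has mass $\eta$. After integration over $s$ and division by $|B|$, (A.7) thus contributes $O(\epsilon)$. ∎

### A.3 Proof of Theorem 1

Suppose that the pairs $p$ and $p'$ together comprise $i$ distinct points. On such configurations, $E\{X_s(dp)X_s(dp')\}$ has density
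$$g_i(\cdot+s)\Big/\prod_{u\in p\cap p'}\lambda(u+s).$$
The measure $G\otimes G$ gives no mass to pairs that share a point. Hence
$$\rho_s(p,p')\,E\{Z_s(dp)Z_s(dp')\}=E\{Z(dp)Z(dp')\}.$$
This uses shift invariance of $g_3$ and $g_4$ only if $s\ne0$, and so only if $B\ne W$. By (12),
$$V(B)-E[Z_s,Z_s]=\frac1{|B|}\iint f(p)f(p')\{1-\omega(p,p')\}\{g_4(p,p')-g_2(p)g_2(p')\}\,dp\,dp'.\tag{A.8}$$

If $b=l$, this is zero. In general, $g_4-g_2g_2$ is the sum of $\prod_I\gamma_{\#I}$ over the partitions with a block that meets both $p$ and $p'$. Fix such a block. Every coordinate outside it is paired with a coordinate inside it, so (4) and (5) allow us to integrate out the other blocks at a bounded cost. When $\omega=0$, the fixed block has diameter above $b$, so it contributes at most $|B|\psi(b)$ by (6).

Thus (A.8) is at most $C\psi(b)\mathbf 1(b<l)$ in absolute value. Lemma A.2 with $m=2$ completes the proof. ∎

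### A.4 Proof of Theorem 2

We prove the stronger statement that, for all $m\ge2$,
$$\|\hat\sigma_b^2-\operatorname{var}S(B)\|_m\le C\{\psi(b)\mathbf 1(b<l)+(m\epsilon)^{1/2}\}+K_m(\epsilon^{2/3}+|W|^{-1/2}).\tag{A.9}$$

*Step 1: the estimator $\hat\beta$.* Let $\zeta=\hat\beta-\beta_0$ and
$$\ell^\circ(\beta)=\ell(\beta)-E\ell(\beta)=\frac1{|W|}\int_W\lambda(x)\log\lambda(x;\beta)\,Z(dx).$$
For $0<x,y\le c$ we have $x\log(x/y)-x+y\ge(x-y)^2/(2c)$. So (10) gives
$$E\ell(\beta_0)-E\ell(\beta)\ge|\beta-\beta_0|^2/(2c^2).$$
Since $\ell(\hat\beta)\ge\ell(\beta_0)$, it follows that $|\zeta|\le2c^2\sup_\Theta|\nabla\ell^\circ|$.

By Lemma A.1, $\nabla\ell^\circ(\beta)$ and $\nabla^2\ell^\circ(\beta)$ are $O_*(|W|^{-1/2})$, uniformly in fixed $\beta$. Sobolev's inequality bounds the supremum of a $C^1$ function on $\Theta$ by a constant times the $L^{d_0+1}(\Theta)$ norms of the function and its gradient. Together with Minkowski's inequality, for $m\ge d_0+1$ and hence for all $m$, this gives $\zeta=O_*(|W|^{-1/2})$.

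We also have $U=O_*(|W|^{-1/2})$ and $\nabla^2\ell(\beta_0)=-H+O_*(|W|^{-1/2})$. The third derivatives of $\ell$ are bounded by $C\{1+N(W)/|W|\}=O_*(1)$. By (9) and (10), the eigenvalues of $H(\beta)$ are at least $c^{-2}$ on $\Theta$.

On the event $|\zeta|<1/c$, we have $\nabla\ell(\hat\beta)=0$ and can expand this equation about $\beta_0$. On its complement, $|\zeta-H^{-1}U|\le c|\zeta|(|\zeta|+C|U|)$. Together these give
$$\zeta=H^{-1}U+O_*(|W|^{-1}).$$

*Step 2: proof of (11).* Put $w_\beta(p)=\prod_{x\in p}\lambda(x)/\lambda(x;\beta)$, so that $S_0(B;\beta)=\int fw_\beta\,dX$. The function $w_\beta$ and its first two derivatives are bounded.

Lemma A.1, with $B$ in the role of $W$, shows that $\int h\,dZ=O_*(|B|^{1/2})$ whenever $|h|\le C|f|$. Therefore
$$\nabla S_0(B;\beta_0)=-|B|D+O_*(|B|^{1/2}),\qquad\sup_\Theta|\nabla^2S_0|\le C\int|f|\,dX=O_*(|B|).$$
The vectors $D$ and $A$ are bounded. Taylor's formula and Step 1 give
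$$S(B)=T(B)-|B|^{1/2}A^TU+O_*(|W|^{-1/2}).$$
The first two terms are $O_*(1)$, so taking variances proves (11).

*Step 3: errors at $\beta_0$.* Lemma A.2 applies to $\hat V_b$, $\hat\Sigma_1$ and $\hat\Sigma_2$. The truncation bias of $\hat V_b$ was bounded in Section A.3. Apply the same argument to $g_3(p,x)-g_2(p)$ and to $\gamma_2(x,y)$, using either (5) or (6) for the connecting block. It shows that the truncation biases of $\hat\Sigma_1$ and $\eta\hat\Sigma_2$ are at most $C\eta\min\{\psi(b),1\}$.

Since $\eta=\epsilon$ when $b=l$, this is at most $C\{\psi(b)\mathbf 1(b<l)+\epsilon\}$. By (11), the bound (A.9) therefore holds for the version of (15) that uses $\beta_0$ and the true $A$.

*Step 4: substitution of $\hat\beta$.* Let $F(\beta)$ be as in Section A.2, computed at $\beta$. Its kernel and the first two derivatives of that kernel are bounded by $C\phi(p)\phi(p')\omega(p,p')$. Its arguments are
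$$\hat Z_s^\beta=(w_\beta X)_s-\int(ew_\beta X)_{s'}\,\nu'(ds')-\Lambda_0,$$
where $\Lambda_0$ is Lebesgue measure on single points and long pairs.

Uniformly in $\beta$, this measure and its first two derivatives are dominated by $C\{X_s+\int(eX)_{s'}\,\nu'(ds')+\Lambda_0\}$. Writing $X=Z+G$ splits the dominating measure into centered measures and measures of size one. Facts (i)–(iii) give
$$\sup_\Theta|\nabla^2F|=O_*(b^d).$$

In each term of $\nabla F(\beta_0)$, at least one argument is the undifferentiated measure $Z_s-\bar Z+\Delta$. The other is a sum of centered measures and measures of size one. So (i)–(iii) give
$$\nabla F(\beta_0)=O_*(1+b^d|W|^{-1/2}).$$
By Taylor's formula, $F(\hat\beta)-F(\beta_0)=O_*(|W|^{-1/2}+\epsilon)$. With Lemmas A.1 and A.2, this also shows that $F(\hat\beta)=O_*(1)$.

Finally, $\hat G-G=\bar Z-\Delta$ on pairs in $B$, so $\hat D(\beta_0)-D=O_*(|W|^{-1/2})$ by Lemma A.1 and (7). The same domination as above gives $\sup_\Theta|\nabla\hat D|=O_*(1)$. The map $\beta\mapsto H(\beta)^{-1}$ is bounded and Lipschitz, so $\hat A-A=O_*(|W|^{-1/2})$.

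Substituting $\hat\beta$ and $\hat A$ thus changes the estimator by $O_*(|W|^{-1/2}+\epsilon)$. This proves (A.9), and $m=2$ gives the theorem. ∎

### A.5 Proof of Theorem 3

**Lemma A.3.** *Assume (4) and (16). There are constants $\delta_0\in(0,1]$ and $C$, and a law $P_0$ belonging to every $\mathcal P(\psi)$, with the following property. Let $1\le R\le l$, and let $M$ be a positive integer such that $\delta=R^d/M\le\delta_0$. Then there is a law $P_1$ such that:*

*(a) $P_0$ and $P_1$ have isotropic, shift invariant $g_k$ and share $\lambda$, $g_2$ and $g_3$;*

*(b) $P_1\in\mathcal P(\psi)$ if $R\le2$, or if $R>2$ and $64\delta\le\psi(R/2)$;*

*(c) $V(B)$ is larger under $P_1$ than under $P_0$ by at least $\delta/C$;*

*(d) if an estimator has mean squared error $\mathcal R_i$ for a number $\vartheta_i$ under $P_i$, for $i=0,1$, then*
$$|\vartheta_1-\vartheta_0|\le\mathcal R_1^{1/2}+\mathcal R_0^{1/2}\exp(C\delta^2|W|/R^d).\tag{A.10}$$

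*Proof. Construction.* Let $O$ be a Euclidean ball of radius $R/8$. Let $\xi$ be the sign of a continuous, centered, stationary Gaussian field with correlation $|O\cap(O+h)|/|O|$ at lag $h$. The restrictions of $\xi$ to sets at mutual distance above $R/4$ are independent. The covariance of $\xi$ is $2/\pi$ times the arcsine of the Gaussian correlation. It is nonnegative, and it is at least $2^{1-d}/\pi$ when $|h|\le R/8$.

Let $\theta$ be the average of $M$ independent copies $\xi_i$ of $\xi$, so that $|\theta|\le1$. Averaging keeps the field bounded while making all its higher cumulants small.

Let $\chi$ be the multiple of $\mathbf 1(|h|\le t_0/8)$ whose integral is $1/(4c)$, and put
$$\chi_\theta(x,y)=\chi(x-y)\{1+\theta((x+y)/2)\}.$$
Given $\theta$, take two independent Poisson processes. The first consists of ordered pairs and has intensity $c^2\chi_\theta(x,y)/2$. The second consists of single points and has intensity
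$$c-c^2\int\chi_\theta(x,y)\,dy\in[c/2,c].$$
Together their points form a Gauss–Poisson process (Milne and Westcott 1972). It has intensity $c$, second factorial cumulant density $c^2\chi_\theta$, and no factorial cumulants of higher order.

Retain each point $x$ independently with probability $\lambda(x)/c$. This leaves every $g_k$ unchanged. Let $P_1$ be the resulting unconditional law, and let $P_0$ be the law obtained with $\theta\equiv0$.

*Parts (a) and (b).* Given $\theta$, the function $g_k$ is the sum of $\prod\chi_\theta(x_i,x_{i'})$ over the partial matchings of $\{1,\dots,k\}$. Take expectations and expand the moments of $1+\theta$ in cumulants. Under both laws, $\gamma_2(x,y)=\chi(x-y)$ and $\gamma_k=0$ for odd $k\ge3$. Under $P_0$, all $\gamma_k$ with $k\ge3$ vanish. Under $P_1$, for $j\ge2$,
$$\gamma_{2j}=M^{1-j}\sum_{\text{perfect matchings}}\Big\{\prod\chi(x_i-x_{i'})\Big\}\operatorname{cum}\{\xi(z_1),\dots,\xi(z_j)\},\tag{A.11}$$
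where $z_1,\dots,z_j$ are the midpoints of the matched pairs. This proves (a).

There are at most $j^j$ perfect matchings. The cumulant in (A.11) is at most $j^j$ in absolute value. It vanishes unless the midpoints are joined by a tree with edges of length at most $R/4$, and there are $j^{j-2}$ trees. Hence
$$\sup_{x_1}\int|\gamma_{2j}|\,dx_2\cdots dx_{2j}\le j^{3j}\delta^{j-1}\le c_{2j}.$$
For $j=2$, the middle expression is $64\delta$. Moreover, $\gamma_4$ vanishes at diameters above $R/4+1/8<R/2$, and $\gamma_2$ vanishes at diameters above $1/8$. Conditions (6) and (7) follow. This proves (b) and the assertion about $P_0$.

*Part (c).* The two variances differ by $|B|^{-1}\iint f(p)f(p')\gamma_4(p,p')\,dp\,dp'$. All terms of $\gamma_4$ in (A.11) are nonnegative, so we may keep only the matching $\{p,p'\}$.

Restrict the two midpoints to lie within distance $R/8$ of each other, in the cube of side $l-1/8$ concentric with $B$. This set of midpoint pairs has measure at least $|B|R^d/C$. On it, both weights are at least $t_0$ wherever the factors $\chi$ are nonzero. The difference of the variances is therefore at least $R^d/(CM)$.

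*Part (d).* We use the second moment method for mixtures (Ingster and Suslina 2003). Let the estimator see the unthinned single points in $W$, the unthinned pairs that meet $W$, and the independent thinning variables. These determine $N\cap W$.

Given $\theta$, the single points and pairs form a Poisson process with intensity measure $(1+\mathcal A\theta)\Pi$. Here $\Pi$ is the finite intensity measure for $\theta\equiv0$, and
$$\mathcal A\theta(x,y)=\theta\Big(\frac{x+y}2\Big),\qquad\mathcal A\theta(x)=-\frac{4c}3\int\chi(x-y)\,\theta\Big(\frac{x+y}2\Big)dy.$$
Let $W^+=[-1,n+1]^d$. By the Cauchy–Schwarz inequality, $\mathcal A$ maps $L^2(W^+)$ into $L^2(\Pi)$ with norm at most $C$.

Let $\mathcal L$ be the likelihood ratio of the mixture over $\theta$, and let $\theta'$ be an independent copy of $\theta$. The Poisson likelihood formula gives
$$E_0\mathcal L^2=E\exp\int\mathcal A\theta\,\mathcal A\theta'\,d\Pi=E\exp\int_{W^+}\theta\,\mathcal A^*\mathcal A\theta'\,dx.$$

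Cover $W^+$ by at most $C|W|/R^d$ grid cubes of side $R$. Split them into $2^d$ classes according to the parities of their grid coordinates. Within a class, the restrictions of the fields $\xi_i$ to different cubes are independent.

For deterministic $h\in L^2(W^+)$ and a cube $J$, the variable $\int_Jh\xi_i$ has mean zero and is bounded by $(R^d\int_Jh^2)^{1/2}$. Hölder's inequality across classes and Hoeffding's lemma within classes give
$$E\exp\int h\theta\le\exp\Big(2^{d-1}\delta\int h^2\Big).$$
Apply this conditionally on $\theta'$, with $h=\mathcal A^*\mathcal A\theta'$. Then use Hölder's inequality across classes again, and Jensen's inequality on each cube. Since $R^d=\delta M$,
$$E_0\mathcal L^2\le E\exp\Big(C\delta\int_{W^+}\theta^2\Big)\le\big[E\exp\{C\delta^2M\theta(0)^2\}\big]^{C|W|/R^d}.$$

The variable $Y=M^{1/2}\theta(0)$ is a normalized sum of independent signs, so $Ee^{sY^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. For small $\delta_0$, we conclude that
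$$E_0\mathcal L^2\le\exp(C\delta^2|W|/R^d).$$

Finally, as in Brown and Low (1996), any estimator $\tilde\vartheta$ satisfies
$$|\vartheta_1-\vartheta_0|\le E_1|\tilde\vartheta-\vartheta_1|+E_0(\mathcal L|\tilde\vartheta-\vartheta_0|)\le\mathcal R_1^{1/2}+(\mathcal R_0E_0\mathcal L^2)^{1/2}.$$
This proves (A.10). ∎

We now prove Theorem 3. The upper bounds are Theorems 1 and 2 with $b=R_n$.

For the lower bounds, take $R=R_n$ and $M=\lceil a_0^{-1}(R^d|W|)^{1/2}\rceil$, where $a_0=\min(\delta_0,2^{-d/2}/64)$. Then
$$\tfrac12a_0(R^d/|W|)^{1/2}\le\delta\le a_0(R^d/|W|)^{1/2}.$$
If $R>2$, then $R/2\le b_n-1$, and the minimality of $b_n$ gives
$$\psi(R/2)\ge\psi(b_n-1)>\{(R/2)^d/|W|\}^{1/2}\ge64\delta.$$
So both laws belong to $\mathcal P(\psi)$, whatever the value of $R$.

The exponential in (A.10) is bounded. By part (c),
$$\max(\mathcal R_0,\mathcal R_1)\ge\delta^2/C\ge R_n^d/(C|W|).$$

The quantities $A$, $\Sigma_1$ and $\Sigma_2$ involve only the intensity model, $g_2$ and $g_3$, so they agree under the two laws. By (11), the two values of $\operatorname{var}S(B)$ differ by at least
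$$\delta/C-C|W|^{-1/2}.\tag{A.12}$$
This is at least a constant multiple of $\delta$ once $R_n$ exceeds a fixed constant. The same argument then applies. ∎

### A.6 Proof of Theorem 4

*Part (a).* Let $b^\circ$ be the smallest $b\in\mathcal B$ with $\psi(b)^2\le b^d\log n/|W|$. For large $n$, it exists and has order $(|W|/\log n)^{1/(2q+d)}$.

Take $m=\lceil3d\log n\rceil$ in (A.9). Under (8), $K_m$ is bounded by a power of $\log n$. The endpoints of $\mathcal B$ then ensure that
$$K_m(\epsilon^{2/3}+|W|^{-1/2})\le\epsilon^{1/2}$$
for all $b\in\mathcal B$ and all large $n$. Thus, for $b\in\mathcal B$ with $b\ge b^\circ$,
$$\|\hat\sigma_b^2-\operatorname{var}S(W)\|_m\le C_0(b^d\log n/|W|)^{1/2},$$
where $C_0$ depends only on $d$, $c$ and $\Theta$.

Put $\kappa_0=6C_0$. By Markov's inequality, outside an event of probability at most $Cn^{-3d}\log n$, each of these errors is at most $t_b/2$. In that case $\hat b\le b^\circ$, and the definition of $\hat b$ gives
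$$|\hat\sigma_{\hat b}^2-\operatorname{var}S(W)|\le3t_{b^\circ}/2.$$
The square of the right side has the stated order.

It remains to treat the exceptional event. Condition (6) also holds with $\psi$ replaced by the constant $\max(c_2,c_3,c_4)$. So (A.9) gives
$$\Big\|\max_{b\in\mathcal B}|\hat\sigma_b^2-\operatorname{var}S(W)|\Big\|_4\le C\log n.$$
By the Cauchy–Schwarz inequality, the exceptional event contributes $O\{n^{-3d/2}(\log n)^{5/2}\}=o(1/|W|)$ to the risk.

*Part (b).* Apply Lemma A.3 with $R=(|W|/\log n)^{1/(2q+d)}$ and $M=\lceil R^{d+q}/a_1\rceil$, where $0<a_1\le a/64$. For large $n$, we have $a_1R^{-q}/2\le\delta\le a_1R^{-q}$, so $P_1\in\mathcal P(ar^{-q})$. Since $|W|^{-1/2}=o(\delta)$, the bound (A.12) shows that the two targets differ by at least $\delta/C$.

The exponential in (A.10) is at most $n^{Ca_1^2}$. Because $P_0\in\mathcal P(\psi')$, we have $\mathcal R_0=O(|W|^{-\alpha})$ with $\alpha>2q/(2q+d)$. For small enough $a_1$, the last term of (A.10) is therefore $o(\delta)$. Hence $\mathcal R_1\ge\delta^2/C$ for large $n$, and $\delta^2$ has order $(\log|W|/|W|)^{2q/(2q+d)}$. ∎
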